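# Revision Sizes and the Limits of Risk Dominance in Valuation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players repeat a symmetric 2×2 coordination game. Apart from rare trembles, each chooses her higher-valued action, and then moves the chosen action's valuation toward the realized payoff. Fujiyama (2007) found that revisions of constant size select the risk dominant outcome, and asked what happens when their size depends on the error. We allow any continuous nondecreasing function of the absolute error that is positive at positive errors. Valuations lie on a finite grid, and trembles vanish at a fixed, sufficiently small scale of revisions.

In this class, only constant rules always select the risk dominant outcome. Every other rule, including myopic Q-learning, selects the efficient outcome in some stag hunts where it is risk dominated to an arbitrary degree. In the remaining payoff case of Fujiyama's model, where the safer action also pays more when matched, risk dominance survives if revision rates vary by at most the golden ratio. That constant cannot be raised.

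JEL classification: C72, C73, D83

Keywords: Valuation of action, Coordination game, Stochastic stability, Risk dominance, Q-learning

## 1 Introduction

A person who sees only her own payoffs can still keep a score for each action and correct it by experience. She must then decide how large a correction to make. It is natural to respond more strongly to a large surprise than to a small one.

In Fujiyama (2007), every correction has the same size, and two such learners settle on the risk dominant outcome of a coordination game. This agrees with the best-reply models of Kandori, Mailath and Rob (1993) and Young (1993). The first extension proposed in Fujiyama's conclusion is to let the size depend on the difference between valuation and payoff.

This paper determines how far the selection result extends in that direction, for small revisions given by a continuous nondecreasing function of the absolute error. In stag hunts, every nonconstant rule has counterexamples, and no degree of risk dominance excludes them. The proof is a lower bound on the number of trembles needed to abandon the efficient outcome. In Fujiyama's other payoff case, the result tolerates variation in revision rates up to the factor $\varphi=(1+\sqrt5)/2$, and no larger factor.

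Efficient outcomes are also selected in aspiration models (Karandikar et al. 1998), and can be selected through state-dependent trembles (Bergin and Lipman 1996). Here there is no aspiration level, the tremble probability is constant, and good and bad surprises are treated alike.

The linear rule is the payoff assessment rule of Sarin and Vahid (1999), or myopic Q-learning. The closest stochastic stability results are those of Dolgopolov (2024) for the prisoner's dilemma and Xu and Zhao (2026) for Bertrand-style games. With uniform trembles, the unique Nash equilibrium is selected. Xu and Zhao show this for a general class of revisions that approach the target without overshooting. In their games a chain of single trembles leads to the equilibrium, so revision sizes do not affect selection. With two strict equilibria, many trembles are needed in both directions, and the sizes matter.

Our stag hunt result rests on the tendency of the players to return to the efficient action together. This tendency is known. Banchio and Mantegazza (2022) study it as "spontaneous coupling" in a fluid approximation with a fixed exploration rate, and Xu and Zhao call it a "bilateral rebound." We bound the cost of overcoming it along every path, and show that it changes selection even as trembles vanish.

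Table 1 summarizes the findings. Here $\kappa$ is the ratio of the largest revision rate to the smallest, and the cases are defined in Section 2.

| | $\kappa=1$ (Fujiyama's rule) | $1<\kappa\le\varphi$ | $\kappa>\varphi$ |
|---|---|---|---|
| Case 1 | holds | holds | can fail |
| Case 2 (stag hunts) | holds | can fail | can fail |

Table 1: Selection of the risk dominant outcome under small revisions

Section 2 sets up the model and Section 3 states the results. Section 4 explains the ideas, and Section 5 concludes. The Appendix contains the proofs.

## 2 The Model

The stage game is

| | A | B |
|---|---|---|
| **A** | $a,a$ | $d,c$ |
| **B** | $c,d$ | $b,b$ |

Throughout, a *game* has rational payoffs in one of two cases:

- **Case 1:** $a>b>c>d$.
- **Case 2 (stag hunt):** $a>c\ge b>d$.

Both $(A,A)$ and $(B,B)$ are strict equilibria, and $(A,A)$ is efficient. The outcome $(B,B)$ is risk dominant if $b-d>a-c$, and $(A,A)$ is risk dominant if $b-d<a-c$.

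**Revisions.** A *rule* is a continuous nondecreasing function $f:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. The scale $h>0$ ranges over a sequence tending to zero. A *discretization* specifies for each $h$ a grid $\delta_h\mathbb Z$ containing the payoffs and a nondecreasing function $f_h$, positive on $(0,\infty)$. We require that $hf_h$ take values in the grid and that $f_h\to f$ uniformly on $[0,a-d]$. For example, one may round $hf$ up to a grid with $\delta_h/h\to0$.

Player $i$ has valuations $x_i$ for $A$ and $y_i$ for $B$. They lie on the grid, with $x_i\in[d,a]$ and $y_i$ between $b$ and $c$. If her chosen action has valuation $v$ and pays $\pi$, then $v$ moves toward $\pi$ by $\sigma(|\pi-v|)$, where

$$\sigma(e)=\min\{e,\;hf_h(e)\}. \tag{1}$$

Her other valuation is unchanged. Fujiyama's rule is $f_h=f=1$ and $\delta_h=h$, with payoffs measured in units of $h$. Myopic Q-learning is $f(e)=e$.

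**Choices.** A player *prefers* the action with the higher valuation and intends to play it. At a tie she randomizes with fixed positive probabilities. With probability $\varepsilon$, independently across players and periods, her intended action is reversed. A *tremble* is a choice of a strictly lower-valued action.

Write a state as $(x_1,y_1,x_2,y_2)$. For $\varepsilon>0$, the states

$$\omega_A=(a,c,a,c),\qquad \omega_B=(d,b,d,b)$$

can be reached from every state. Hence there is one recurrent class, to which we restrict attention, and one stationary distribution $\mu_h^\varepsilon$.

As in Fujiyama (2007), an $X$-*PSS* (pure strategy state) is a state in which both players strictly prefer $X$ and value it at the payoff of $(X,X)$. The rule $f$ **selects** $(X,X)$ if, for every discretization and all sufficiently small $h$,

$$\lim_{\varepsilon\to0}\mu_h^\varepsilon(\{X\text{-PSSs}\})=1 .$$

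## 3 Results

An *excursion* is a path that starts at a PSS, has a tremble in its first period, and ends at the next visit to a PSS. Its *net cost* is its number of trembles minus one. This follows the modified cost idea of Ellison (2000). Let $C(\omega,\omega')$ be the least total net cost of a sequence of excursions from $\omega$ to $\omega'$. For $\{X,Y\}=\{A,B\}$, put

$$R_X^-=\liminf_{h\to0}\;h\min_{\omega\text{ a }Y\text{-PSS}}C(\omega_X,\omega),\qquad R_X^+=\limsup_{h\to0}\;h\,C(\omega_X,\omega_Y).$$

Also put

$$T(s,t)=\int_s^t\frac{de}{f(e)},\qquad T_A=T(c-d,a-d),\qquad T_B=T(a-b,a-d).$$

For every rule, $T_X>T_Y$ exactly when $(X,X)$ is risk dominant. If $f(0)>0$, let $\kappa=f(a-d)/f(0)$.

**Proposition 1**

(1) If $R_X^->R_Y^+$, then $f$ selects $(X,X)$.

(2) In both cases $R_B^+\le T_B$. In Case 1, $R_A^+\le T_A$.

In stag hunts, leaving $A$ can cost strictly more than $T_A$.

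**Proposition 2** Consider Case 2.

(1) $R_B^-=R_B^+=T_B$ and $R_A^-\ge T_A$.

(2) Suppose that $0<\eta<c-b$ and

$$\theta:=2f(c-b-\eta)-f(c-d)-f(\eta)>0,\qquad f(a-c+\eta)<f(c-d-\eta). \tag{2}$$

Then

$$R_A^-\ \ge\ T_A+\frac{\theta\eta}{14\,f(a-d)^2}. \tag{3}$$

(3) If $f(0)>0$ and $r:=(\kappa-1/\kappa)(c-b)<c-d$, then $R_A^+\le T(c-d-r,\,a-d)$.

These bounds give the main result.

**Theorem 1**

(1) A rule selects the risk dominant outcome in every game that has one if and only if the rule is constant.

(2) Fix a rule $f$ and rationals $c>d$ with $f(c-d)>f(0)$. There is $\zeta>0$ such that $f$ selects $(A,A)$ in every stag hunt with these $c,d$ and with $a-c<\zeta$ and $b-d<\zeta$.

(3) In a stag hunt, a rule with $f(0)>0$ selects $(B,B)$ if $(b-d)-(a-c)>(\kappa-1/\kappa)(c-b)$.

The "if" half of (1) is a small-scale version of Fujiyama's theorem. In (2), the ratio $(b-d)/(a-c)$ is unrestricted. Thus $A$ can be selected although it is a best reply only to beliefs arbitrarily close to certainty of $A$.

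**Corollary 1** Let $f(e)=e$. Consider a stag hunt in which $(B,B)$ is risk dominant and $\Delta:=(c-b)-(b-d)>0$. Then $(A,A)$ is selected if

$$\log\frac{c-d}{a-b}<\frac{\Delta^2}{168\,(a-d)^2}.$$

An example is $(a,b,c,d)=(1001,5,1000,0)$. The left side is below $0.0041$ and the right side is above $0.0058$. Here $A$ is a best reply only if the opponent plays it with probability at least $5/6$.

Case 1 is more robust.

**Theorem 2**

(1) In Case 1, if $f(0)>0$ and $\kappa\le\varphi$, then $R_X^-=R_X^+=T_X$ for $X=A,B$. Hence $f$ selects the risk dominant outcome whenever there is one.

(2) For every $\kappa\in(\varphi,2)$, there are a Case 1 game and a rule with ratio $\kappa$ such that $(B,B)$ is risk dominant and $(A,A)$ is selected.

## 4 Informal Sketches of Proofs

To leave $B$, the players can tremble together until their valuations of $A$ reach $b$. To start leaving $A$, one player can tremble until the other's valuation of $A$ falls to $c$. The scaled net costs are $T_B$ and $T_A$, and comparing them gives risk dominance.

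In a stag hunt, the second route is unfinished. Playing $(B,B)$ lowers both valuations of $B$ from $c$ toward $b$, and the players return to $A$ unless their valuations of $A$ keep pace. Consider the sum of their margins $y_i-x_i$ when valuations are near $c$. A period of $(B,B)$ lowers it by about $2hf(c-b)$. A mismatch raises it by about $h(f(c-d)+f(0))$. Without trembles, there is essentially at most one mismatch per period of $(B,B)$.

For a constant rule these effects cancel exactly, and the descent is free. If $f(c-d)>f(0)$ and $b$ is near $d$, the sum drains and must be replenished by trembles. This cost persists as $a-c$ and $b-d$ shrink, while $T_B$ tends to zero. The main work is to exclude free gains from detours through $(A,A)$.

For Theorem 2, a shortcut is to convert one player first, by lowering her valuation of the current action. This can close her margin up to $\kappa$ times faster than the direct route. It also damages valuations of the new action, and each tremble spent requires at least $1/\kappa$ of a tremble for repairs. The shortcut can therefore pay only if $\kappa>1+1/\kappa$, that is, $\kappa>\varphi$.

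## 5 Concluding Remarks

Among the rules considered, constant revision size is necessary for risk dominance to govern all games. Nearly constant rules preserve the prediction in Case 1. They also preserve it in stag hunts where the advantage of $B$ exceeds the margin in Theorem 1(3).

Several questions remain. The constant in (3) is not optimized, and we do not determine the exact cost of leaving $A$ in a general stag hunt. Our results let trembles vanish before the scale does, and say nothing about the reverse order. Rules that discount large surprises, and so are not monotone, also remain to be studied.

## Appendix

Fix a game, a rule and a discretization, and let $h$ be small. Error terms are uniform over states and paths. A period leads from one date to the next, and a *mismatch* is a period in which the actions differ. Put $M=f(a-d)$. Every revision is at most $\bar\sigma:=\sigma(a-d)=hM+o(h)$.

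We count periods using the following consequence of (1) and uniform continuity. On a compact interval of errors where $f>0$, a revision that reduces an error from $e$ to $e'$ satisfies

$$T(e',e)\le h+o(h),\quad\text{with equality if }e'>0. \tag{4}$$

### Proof of Proposition 1

**Claim 1:** From every state, a tremble-free path leads to a PSS.

Let each player choose $A$ whenever she weakly prefers it. If $(A,A)$ occurs, it repeats and leads to an $A$-PSS. Otherwise each choice of $A$ strictly lowers a valuation $x_i\ge y_i>d$. This happens finitely often, after which a $B$-PSS is reached.

Thus the recurrent classes of the process with $\varepsilon=0$ are the PSSs.

**Claim 2:** At net cost zero, every $A$-PSS leads to $\omega_A$, and every $B$-PSS leads to $\omega_A$ or $\omega_B$. A $B$-PSS with $x_1,x_2<\min\{b,c\}$ leads to $\omega_B$.

At an $A$-PSS, let a player with $y_i\ne c$ tremble once. Then $y_i$ approaches $c$, and the opponent's valuation of $A$ stays above $\max\{b,c\}$. Play returns to an $A$-PSS.

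At a $B$-PSS, let a player with $x_i>d$ tremble once, and follow the path of Claim 1. It ends at an $A$-PSS, or at a $B$-PSS with smaller $x_1+x_2$. The first outcome is impossible if $x_1,x_2<\min\{b,c\}$. Iterating proves the claim.

**Part (1).** Let $\rho(\omega,\omega')$ be the least number of trembles on a path between two PSSs. The chain is irreducible, and each feasible transition has probability of order $\varepsilon^q$, where $q$ is the least number of trembles producing it. By Young (1993, Theorem 4), $\lim_{\varepsilon\to0}\mu_h^\varepsilon$ exists. Its support consists of the roots of the directed spanning trees on the PSSs that have least total $\rho$.

All spanning trees have the same number of edges, so we may use the nonnegative weights $\rho-1$. Their shortest-path distance is $C$. A tree rooted at a $Y$-PSS $\omega$ therefore weighs at least $C(\omega_X,\omega)$.

On the other hand, take a shortest simple path from $\omega_Y$ to $\omega_X$. By Claim 2, all other PSSs can be attached with edges of weight zero. This gives a tree of weight $C(\omega_Y,\omega_X)$. If $R_X^->R_Y^+$, then for small $h$ it is lighter than every tree rooted at a $Y$-PSS.

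**Part (2).** From $\omega_B$, play $(A,A)$ until $x_1=x_2\ge b$. Each period contributes net cost one, and by (4) there are $(T_B+o(1))/h$ periods. Claims 1 and 2 then lead to $\omega_A$ at no further cost.

From $\omega_A$, in either case, use the following *direct route*. Play $(B,A)$ until $x_2<c$, and then $(A,B)$ until $x_1<c$. Both $y_i$ remain at $c$. The first phase has $(T_A+o(1))/h$ trembles, and the second has none. In Case 1, repeating $(B,B)$ and applying Claim 2 now leads to $\omega_B$. □

### Proof of Proposition 2

**Part (1).** On a path from $\omega_B$, both players strictly prefer $B$ until some $x_i\ge b$. Reaching that point takes at least $(T_B-o(1))/h$ periods of $(A,A)$, each with two trembles. An excursion containing $n$ of them has net cost at least $n$. Hence $R_B^-\ge T_B$, and Proposition 1 gives equality.

Call an excursion from an $A$-PSS *deep* if some $x_i\le c$ at one of its dates. Its *opening* consists of the periods before the first such date. If it is not deep, its opening is the whole excursion. Each period of an opening starts with both players strictly preferring $A$.

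By (4), the opening of a deep excursion contains at least $(T_A-o(1))/h$ mismatches, each with a tremble. Every path from $\omega_A$ to a $B$-PSS contains a deep excursion. Hence $R_A^-\ge T_A$.

**Part (2).** Put $z_i=y_i-x_i$. Call a state *high* if $y_1,y_2\ge c-\eta$, and *$B$-leaning* if $z_1,z_2\ge0$. By (2), choose $\lambda>0$ and $\gamma\in(0,1)$ with

$$f(a-c+\eta)<(1-\gamma)\lambda,\qquad(1+\gamma)\lambda<f(c-d-\eta).$$

Let $F_t(v)$ be the flow of $\dot v=f(a-v)$, stopped at $a$. Since $f$ is nondecreasing, $F_t$ is nondecreasing and 1-Lipschitz. For $\{i,j\}=\{1,2\}$, define

$$\tau_j=\frac{\max\{-z_j,0\}}{\lambda},\qquad V_i=\min\{c,F_{\tau_j}(y_i)\}-x_i,\qquad V=\max\{0,V_1,V_2\}.$$

Thus $V_i$ credits Player $i$ in advance with what $y_i$ could gain while her opponent continues to play $A$. At a $B$-leaning state, $V=\max\{z_1,z_2\}$.

**Lemma 1:** In a period between two high states, $V$ rises by at most $2\bar\sigma$. It does not rise if the period has no tremble and neither state is $B$-leaning.

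**Proof of Lemma 1:** Only one of $x_i,y_i$ changes, which changes $V_i$ by at most $\bar\sigma$. Also $\tau_j$ changes by at most $\bar\sigma/\lambda$, and the flow has speed below $\lambda$ on $[c-\eta,a]$. This gives the first assertion.

For the second, the period cannot be $(B,B)$. Primes denote values after the period.

*Sub-case 1: $(A,A)$ is played.* Since $x_j\ge y_j\ge c-\eta$, we have $0\le\tau_j'-\tau_j\le(1-\gamma)h$. Suppose $V_i'>0$. Then $x_i\le x_i'<c$ and $F_{\tau_j}(y_i)>x_i-O(h)$. So the first term of $V_i$ rises by at most

$$(1-\gamma)hf(a-x_i)+o(h),$$

while $x_i$ rises by $hf(a-x_i)+o(h)$. As $f(a-x_i)\ge f(a-c)>0$, we get $V_i'\le V_i$.

*Sub-case 2: $j$ plays $A$ and $i$ plays $B$.* Then $z_j\le0\le z_i\le z_i'$. The new state is not $B$-leaning, so $V_j'=z_j'<0$. Since $x_j\ge c-\eta$,

$$\tau_j-\tau_j'=(x_j-x_j')/\lambda\ge(1+\gamma)h.$$

Moreover, $f(a-y_i)\ge\max\{f(c-y_i),f(a-c)\}$, so

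$$y_i'\le y_i+hf(c-y_i)+o(h)\le F_{(1+\gamma)h}(y_i).$$

Hence $F_{\tau_j'}(y_i')\le F_{\tau_j}(y_i)$. Since $x_i$ is unchanged, $V_i'\le V_i$. □

**Lemma 2:** Suppose a path of high states starts with $x_1,x_2\ge c-\bar\sigma$ and contains $q$ trembles. Then it contains at most $14M(q+1)/\theta$ periods of $(B,B)$.

**Proof of Lemma 2:** Note that $\theta\le M$. If no state is $B$-leaning, every period of $(B,B)$ has a tremble and we are done. Otherwise, call the part of the path between two consecutive $B$-leaning dates a *block*.

*Step 1: A potential.* At a $B$-leaning state, let $\chi$ be the largest possible number of consecutive tremble-free mismatches. Such a mismatch requires the $A$-player to be indifferent, and leaves her strictly preferring $B$. It weakly raises the $B$-player's margin, and does so strictly if her valuation of $B$ is below $c$. Therefore:

- $\chi\le2$ always.
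- $\chi=0$ exactly when nobody is indifferent.
- $\chi\le1$ if $y_1,y_2<c$, or if somebody strictly prefers $B$.

Put $g=\sigma(c-d)+\sigma(\eta)\le2\bar\sigma$. At $B$-leaning states define

$$S=z_1+z_2+g\chi\ \ge 0.$$

Let $\theta_h=2\sigma(c-b-\eta)-g=h\theta+o(h)$.

*Step 2: Blocks without trembles.* Such a block contains no $(A,A)$, because afterwards both players would strictly prefer $A$ until the next tremble. There are three possibilities.

(i) The block is one mismatch. The $A$-player has $x_j=y_j\le c$, so $z_1+z_2$ rises by at most $g$. Since $\chi$ falls by at least one, $S$ does not rise.

(ii) The block is one period of $(B,B)$. Then $z_1+z_2$ falls by at least $2\sigma(c-b-\eta)$, and afterwards $\chi\le1$. So $S$ falls by at least $\theta_h$.

(iii) The block starts with $(B,B)$, after which some player $j$ strictly prefers $A$. The next period is then a mismatch in which $j$ plays $A$. Let $x_j,y_j$ be her valuations at the start of the block. They satisfy $y_j-\bar\sigma<x_j\le y_j\le c$. Since $\bar\sigma<b-d$,

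$$\sigma(x_j-d)\ge\sigma(y_j-b).$$

So the mismatch restores $z_j$ to at least its initial value. It also leaves the other player strictly preferring $B$, since she weakly preferred $B$ and valued it below $c$. The block therefore ends here.

At its end $\chi\le1$, with equality only if $j$ was indifferent at its start. Hence $\chi$ has not risen. The mismatch adds at most $g$ to $z_1+z_2$, so $S$ falls by at least $\theta_h$.

*Step 3: Blocks with $q'\ge1$ trembles.* If the block has one period, $z_1+z_2$ rises by at most $2\bar\sigma$. Otherwise, by Lemma 1, $V$ can rise only in the first period, the last period and periods with trembles. Its total rise is at most $2\bar\sigma(q'+2)$. The penultimate state is not $B$-leaning, so $\min_i z_i\le\bar\sigma$ at the end.

Thus $z_1+z_2$ rises by at most $\bar\sigma(2q'+5)$ in either event. Since $g\chi\le4\bar\sigma$, the potential $S$ rises by at most $11\bar\sigma q'$.

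*Step 4: Counting.* Initially $V,z_1,z_2\le\bar\sigma$. Suppose $q_0$ trembles precede the first $B$-leaning date. The argument of Step 3 gives

$$S\le\bar\sigma(2q_0+8)\le11\bar\sigma(q_0+1)$$

at that date. As $S\ge0$, there are at most $11\bar\sigma(q+1)/\theta_h$ blocks of types (ii) and (iii).

Any other period of $(B,B)$ contains a tremble, starts a block with a tremble, or starts at the last $B$-leaning date. There are at most $2q+1$ such periods. The total is at most $(11M/\theta+2+o(1))(q+1)$, which proves the lemma. □

To finish Part (2), take a path from $\omega_A$ and stop it at its first $B$-PSS. Call its longest initial segment of high states the *early part*. Only $(B,B)$ lowers $y_i$, and the path ends with $y_i=b<c-\eta$. So the early part contains at least $\eta/\bar\sigma-1$ periods of $(B,B)$.

Consider an excursion containing $N$ of these periods. Each one in the opening has two trembles. If the excursion is not deep, its net cost is therefore at least $N\ge\theta N/(14M)$.

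If it is deep, the portion after its opening starts with $x_1,x_2\ge c-\bar\sigma$. Apply Lemma 2 to as much of this portion as lies in the early part, and add the trembles of the opening. The net cost is at least

$$\left(\frac{T_A-o(1)}h-2\right)+\frac{\theta N}{14M}.$$

The bracket is positive, and at least one excursion is deep. Summing over excursions, multiplying by $h$ and using $\bar\sigma/h\to M$ gives (3).

**Part (3).** Fix $\xi\in(0,c-d-r)$. Follow the direct route, and then play $(B,A)$ until $x_2\le c-r-\xi$. Only Player 2 trembles in this extension. The total number of trembles is

$$\big(T(c-d-r-\xi,a-d)+o(1)\big)/h.$$

Now let Player 2 play $B$, and let Player 1 play $A$ exactly when $x_1\ge y_1$, until $x_1<b$. Throughout this phase $|x_1-y_1|\le\bar\sigma$. We check that Player 2 never trembles.

Fix a date. Since the last date with $y_2=c$, suppose $y_1$ has fallen by $D\le c-b$. Then $x_1$ has fallen by $D+O(h)$. So there have been at most $(D/f(0)+o(1))/h$ periods of $(B,B)$ and at least $(D/M-o(1))/h$ mismatches. None of these mismatches takes $y_2$ to $c$, so each raises it by at least $hf(0)-o(h)$. Hence

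$$c-y_2\le D(\kappa-1/\kappa)+o(1)<r+\xi,$$

and $y_2>x_2$.

Once $x_1<b$, Claims 1 and 2 lead to $\omega_B$ at no cost. Let $\xi\to0$. □

### Proof of Theorem 1 and Corollary 1

For (2), put $s=c-d$. Since $f(s)>f(0)$, we can choose $\eta\in(0,s/2)$ with

$$\theta_0:=2f(s-2\eta)-f(s)-f(2\eta)>0.$$

This implies $f(2\eta)<f(s-2\eta)$. Whenever $a-c\le\eta$ and $b-d\le\eta$, Proposition 2(2) therefore applies with $\theta\ge\theta_0$. We obtain

$$R_A^-\ge\frac{\theta_0\eta}{14f(s+\eta)^2},\qquad R_B^+=T_B\le\frac{b-d}{f(s-\eta)}.$$

The first bound is positive and independent of $a$ and $b$. For small $b-d$, Proposition 1 shows that $(A,A)$ is selected.

For (3), the hypothesis says that $c-d-r>a-b$. Hence $R_A^+<T_B=R_B^-$.

For (1), a nonconstant rule has $f(s)>f(0)$ at some rational $s>0$. Part (2), with $a-c<b-d$, gives a counterexample. For a constant rule, $R_X^\pm=T_X$ by Proposition 2 in Case 2, and by Theorem 2(1), proved below, in Case 1.

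For Corollary 1, take $\eta=\Delta/6$. Then $\theta=\Delta/2$, and $a-c+2\eta<c-d$ because $a-c<b-d$. So (3) gives

$$R_A^-\ge T_A+\frac{\Delta^2}{168(a-d)^2}.$$

Finally, $T_B-T_A=\log\frac{c-d}{a-b}$. □

### Proof of Theorem 2

Assume Case 1 and $f(0)>0$, and consider leaving $X$ for $Y$. Let $u_i\in[\underline u,\bar u]$ and $w_i\in[\underline w,\bar w]$ be the valuations of $X$ and $Y$. These ranges are $[d,a]$ and $[c,b]$ in some order. Define

$$G(v)=T(\bar w-v,\;\bar w-\underline w),\qquad H(v)=T(v-\underline u,\;\bar u-\underline u).$$

The function $G$ increases and $H$ decreases. At $\omega_X$, $G(w_i)=H(u_i)=0$. From (1) and (4):

- **(F1)** Only $(Y,Y)$ raises $G(w_i)$, and by at most $h+o(h)$.
- **(F2)** Only playing $X$ against $Y$ raises $H(u_i)$, and by at most $h+o(h)$.
- **(F3)** Playing $Y$ against $X$ either leaves $w_i=\underline w$ or lowers $G(w_i)$ by at least $h/\kappa-o(h)$.

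**Lemma 3:** Let $m^*$ minimize $G+H$ on $[c,b]$. Put $L_1=T_A$ if $X=A$, and $L_1=\infty$ if $X=B$. Put

$$L_2=\min_{m\in[c,b]}\{G(m)+(1+1/\kappa)H(m)\},\qquad L_3=2G(m^*)+H(m^*).$$

Then $R_X^-\ge\min\{L_1,L_2,L_3\}$.

**Proof of Lemma 3:** Take paths whose scaled net costs converge to $R:=R_X^-$.

*Step 1: Counting trembles.* Call an excursion *critical* if each player weakly prefers $Y$ at some date in it. The first critical excursion starts at an $X$-PSS.

In every earlier excursion, one player strictly prefers $X$ throughout. So each $(Y,Y)$ has a tremble, and the first period supplies one additional tremble. If these excursions contain $p/h$ periods of $(Y,Y)$ in total, their net cost is at least $p/h$.

In the first critical excursion, let $t_i$ be the first date at which Player $i$ weakly prefers $Y$. Number the players so that $t_1\le t_2$. Among its periods before $t_2$, let there be:

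- $n/h$ periods of $(Y,Y)$, of which $n_1/h$ precede $t_1$;
- $k/h$ periods of $(X,Y)$;
- $l_1/h$ periods of $(Y,X)$ with a tremble, and $l_0/h$ without.

Let $m$ be the least value of $u_1$ in this excursion up to $t_2$, and let $m'=u_2(t_2)$. Pass to a subsequence on which all these numbers converge, allowing $l_0\to\infty$, and use the same letters for the limits.

Player 2 trembles whenever she plays $Y$ before $t_2$, and so does Player 1 before $t_1$. Hence

$$R\ge p+n+n_1+k+l_1. \tag{5}$$

If $m\le\underline w$, then $X=A$, and (F2) gives $R\ge k\ge H(c)=L_1$. So assume $m>\underline w$. At $t_i$, Player $i$'s two valuations differ by $O(h)$. It follows that $m,m'\in[c,b]$. By (F1) and (F2),

$$k\ge H(m),\qquad l_0+l_1\ge H(m'),\qquad p+n_1\ge G(m). \tag{6}$$

*Step 2: Player 1's valuation of $Y$.* Consider the last date up to $t_2$ at which she weakly prefers $Y$. There $w_1\ge m-o(1)$. All but at most one of the periods counted in $l_0$ precede that date. Each starts with $w_1\ge m-o(1)$, so none ends at $\underline w$. Thus (F1) and (F3) give $p+n\ge G(m)+l_0/\kappa$. With (5) and (6),

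$$R\ge G(m)+H(m)+H(m')/\kappa. \tag{7}$$

*Step 3: Player 2's valuation of $Y$.* On a further subsequence, one of two sub-cases always holds.

*Sub-case 1: No period counted in $k$ leaves $w_2=\underline w$.* Then $p+n\ge G(m')+k/\kappa$, so

$$R\ge G(m')+(1+1/\kappa)H(m).$$

Use this if $m'\ge m$, and (7) if $m'\le m$. Either way $R\ge L_2$.

*Sub-case 2: Some such period leaves $w_2=\underline w$.* Then $n\ge G(m')$, so (5) and (6) give

$$R\ge G(m)+H(m)+G(m').$$

If $m'\ge m^*$, this is at least $L_3$. If $m'\le m^*$, then (7) gives $R\ge G(m^*)+(1+1/\kappa)H(m^*)\ge L_2$. □

**Part (1).** The assumption $\kappa\le\varphi$ gives $\kappa\le1+1/\kappa\le2$. By Proposition 1 and Lemma 3, it suffices to show $L_2,L_3\ge T_X$.

Let $X=B$. Then $G(b)=T_B$ and

$$\kappa H(m)\ge(b-m)/f(0)\ge G(b)-G(m),$$

so $L_2\ge T_B$. We can take $m^*=\min\{b,(a+c)/2\}$. Either $H(m^*)=0$, or

$$H(m^*)=T\big(\tfrac{a-c}2,b-c\big)\le T\big(\tfrac{a-c}2,a-d\big)=G(m^*).$$

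In both events $L_3\ge G(m^*)+2H(m^*)\ge L_2$.

Let $X=A$. Split the interval $[c-d,a-d]$ defining $T_A$ into an upper part of length $m-c$ and a lower part of length $a-m$. The upper part is a translate of $[b-m,b-c]$ to the right, so it contributes at most $G(m)$. The lower part contributes at most $(a-m)/f(0)\le\kappa H(m)$. Hence $L_2\ge T_A$. Also,

$$L_3\ge H(m^*)+\kappa G(m^*)\ge H(m^*)+(m^*-c)/f(0)\ge T_A.$$

**Part (2).** Fix $\kappa\in(\varphi,2)$. We choose a small rational $s>0$ and then a much smaller rational $\xi>0$. Let

$$(a,b,c,d)=(1,\;1-s+\xi,\;s,\;0).$$

Then $(B,B)$ is risk dominant. Let $f=1$ on $[0,\frac12-\xi]$ and $f=\kappa$ on $[\frac12+\xi,\infty)$, with $f$ affine in between. Put

$$\nu=\frac2\kappa-1>0,\qquad \Lambda=\frac1\kappa+\frac1{2\kappa^2},\qquad Q=\frac1{2\kappa}-\nu s.$$

As $\xi\to0$, the integrals defining $G$ and $H$ converge uniformly to those for the step function. In particular, $T(\frac12-s,1-2s)\to Q$.

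*Step 1: Leaving $A$.* In this limit, $G+(1+1/\kappa)H$ decreases below $\frac12$ and has slope $1-1/\kappa-1/\kappa^2>0$ above $\frac12$. Since $G(\frac12)\to Q$ and $H(\frac12)\to1/(2\kappa)$, we get $L_2\to\Lambda-\nu s$. Taking $m^*=b/2$, we also get

$$L_1\to\frac12+\frac1{2\kappa}-s,\qquad L_3\to\frac3{2\kappa}+O(s).$$

Since $\kappa>\varphi$, both limits exceed $\Lambda$ for small $s$. Fix such an $s<1/8$. Lemma 3 gives

$$\liminf_{\xi\to0}R_A^-\ge\Lambda-\nu s. \tag{8}$$

*Step 2: Leaving $B$.* Put $m=\frac12-2\xi$ and $k=T(m-c,b-c)$, so that $k\to Q$ as $\xi\to0$. When $x_i\le m+O(h)$, an upward revision of $x_i$ is $\kappa h+o(h)$. A downward revision is at most $h+o(h)$, with equality near $m$. From $\omega_B$, proceed in three phases.

First, play $(A,A)$ until $x_1=x_2\ge m$. The net cost is $(m/\kappa+o(1))/h$.

Second, play $(A,B)$ until $y_2\le m-2h$. This takes $(k+o(1))/h$ periods. Player 1 trembles in each, and Player 2 in only $O(1)$ of them. The valuation $x_1$ falls by at most $k+o(1)$.

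Third, let Player 2 play $A$. Let Player 1 play $B$ if $x_2\ge m$ and $A$ otherwise, stopping as soon as $x_1\ge y_1$. Then $m-2h\le x_2\le m+O(h)$, so Player 2 never trembles. Player 1 trembles only in periods of $(A,A)$.

Because $x_2$ stays near $m$, the first $t/h$ periods of $(B,A)$ are accompanied by $(t/\kappa+o(1))/h$ periods of $(A,A)$. For any fixed $t>k$, these would give $y_1<m\le x_1$. So the third phase uses at most $(k/\kappa+o(1))/h$ trembles.

Both players now weakly prefer $A$, and $\omega_A$ is reached at no further cost. Hence $R_B^+\le m/\kappa+(1+1/\kappa)k$, and

$$\limsup_{\xi\to0}R_B^+\le\Lambda-(1+1/\kappa)\nu s. \tag{9}$$

By (8) and (9), $R_A^->R_B^+$ for small $\xi$. Proposition 1 shows that $(A,A)$ is selected. □
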